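\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\def\rn{\mathbb{R}}
\def\cn{\mathbb{C}}
\def\ftar{f_{tar}}
\def\fobs{f_{obs}}
\def\fcon{f_{con}}
\def\sG{\mathcal{G}}
\def\sT{\mathcal{T}}
\def\sU{\mathcal{U}}
\def\sF{\mathcal{F}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{assm}{Assumption G}

\title{Minimax Removal of Gaussian Mixture Contamination\\ in Nonparametric Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed proportion of outliers normally leaves an error in a nonparametric density estimate that no amount of data removes. We show that this changes when the outliers are noisy. Let each outlier be a draw from an arbitrary distribution plus Gaussian noise of scale $\tau$, and let the target be any density with sub-Gaussian tails of scale $\rho$. The proportion of outliers is unknown and may be close to one. Such targets can be recovered if and only if $\rho<\tau$, and we determine the minimax exponent. For targets of smoothness $s$ on $\rn^d$ the risk is $n^{-\min\{s/(2s+d),\,\theta(\rho/\tau)/2\}+o(1)}$, where $\theta$ is the value of a planar obstacle problem and does not depend on $d$. We prove that $\theta(r)=1-2r+O(r^3)$ near $0$ and that $\log(1/\theta(r))\sim\pi^2/(2\sqrt{1-r^2})$ near $1$. In particular, compactly supported targets can be estimated at the uncontaminated rate. The estimator is built from Hilbert space projections of a kernel density estimate, and it adapts to the contamination level and to the location and tails of the target.
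\end{abstract}

\section{Introduction}

A sample meant to describe one probability density function (pdf) often contains observations from another. The usual description of this \cite{tukey,huber} is that $X_1,\dots,X_n$ are iid from
\[
\fobs=(1-\eps)\ftar+\eps\fcon ,
\]
and that we want the target density $\ftar$. Robust methods generally aim to limit the damage done by $\fcon$. Vandermeulen \& Scott \cite{vs} asked for more: which nonparametric assumptions allow $\ftar$ to be recovered exactly? Their scaled and projected kernel density estimator (SPKDE) is consistent when $\eps$ is known and $\fcon$ is constant on the support of $\ftar$ and no larger elsewhere. They also showed that even a single Gaussian with unknown mean cannot be removed from arbitrary targets. This leaves open from which targets Gaussian contamination can be removed, and how much data that takes.

We answer both questions in terms of the tails of the target, for contamination by \emph{arbitrary mixtures} of Gaussians of scale $\tau$. Such contamination may overlap the target, have modes of its own, and make up most of the sample. Recovery is possible exactly when the tail scale $\rho$ of the target class is below $\tau$. Our main result, Theorem \ref{thm:minimax}, is that the minimax risk is then
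\[
n^{-s/(2s+d)}+n^{-\theta(\rho/\tau)/2+o(1)}
\]
up to constants. The first term is the rate for clean data and the second is the whole cost of the contamination. The exponent does not depend on $\eps$, and $\eps$ need not be known. The threshold $\rho<\tau$ is a short consequence of Hardy's uncertainty principle \cite{hardy}. The work lies in the rate, for which we prove a stable form of Hardy's principle with its sharp exponent, and then find the behavior of that exponent at both ends of its range.

Minimax theory for contaminated density estimation was developed by Chen, Gao \& Ren \cite{cgr}, Liu \& Gao \cite{lg}, Uppal, Singh \& P\'oczos \cite{usp} and Zhang \& Ren \cite{zr}. In those models the risk does not tend to zero at fixed $\eps$, even for H\"older smooth contamination, unless the contamination vanishes where the target is being estimated. Consistency is known under other kinds of structure. Patra \& Sen \cite{ps} take one component to be known. In the mean-shift model \cite{kg,dikl} the outliers are noisy, as here, but the target has a known shape, and for Gaussian noise its mean is estimable only at a logarithmic rate. Aragam \& Tai \cite{at} separate two Gaussian mixtures whose mixing measures lie in disjoint intervals, and show that this needs superpolynomially many samples. To our knowledge, ours is the first minimax theorem that gives exact recovery at a polynomial rate when both components range over overlapping nonparametric classes and $\eps$ is fixed and unknown.

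Our methods also have precedents. Fractional powers of the noise level, computed by potential theory, are familiar from analytic continuation \cite{bdm,tref}. Complex analysis has been used to find minimax rates in \cite{pw}, and to identify a signal under unknown noise in \cite{gll}. Other forms of Hardy's principle are surveyed in \cite{fv}.

Section \ref{sec:model} gives the model, the threshold and the exponent. It also characterizes the infinitely divisible noise laws that can be removed from compactly supported targets. Section \ref{sec:est} constructs the estimator and states the minimax theorem. All proofs but the first are in the appendix.

\section{Noisy Outlier Models and Conditions for Decontamination}\label{sec:model}

Following \cite{vs}, a \emph{contamination model} is a set of pairs $(\ftar,\fcon)$. It can be \emph{decontaminated} if $\ftar$ is a function of $\fobs$ and $\eps$. We will ask that $\ftar$ be a function of $\fobs$ alone. Throughout, $\eps\in[0,1)$, the dimension $d$ is fixed, and $\sF g(\xi)=\int e^{-i\xi\cdot x}g(x)dx$.

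\subsection{The Gaussian Contamination Model}

Let $\phi_\tau$ be the $N(0,\tau^2I_d)$ density, and let $\sG_\tau$ be the set of all $\phi_\tau*Q$ with $Q$ a probability measure on $\rn^d$. The \emph{tail scale} of a pdf $f$ is
\[
\rho(f)=\inf\Big\{\rho>0:\int e^{|x|^2/2\rho^2}f(x)dx<\infty\Big\}.
\]
It is translation invariant, and it is zero when $f$ has compact support.

\begin{assm}
$\fcon\in\sG_\tau$ and $\rho(\ftar)<\tau$.
\end{assm}

Nothing is assumed about $Q$. The class $\sG_\tau$ contains every mixture of Gaussians with covariances at least $\tau^2I_d$, and $\bigcup_{\tau>0}\sG_\tau$ is $L^1$ dense in the set of all pdfs. Assumption G can be read as a nonparametric version of Tukey's model of a narrow normal contaminated by a wide one. It neither implies nor follows from the flatness assumption of \cite{vs}.

\begin{prop}\label{prop:id}
Under Assumption G, $\fobs$ determines both $\eps$ and $\ftar$. If $\rho(\ftar)=\tau$ is also allowed, then for every $\eps\in(0,1)$ two different targets give the same $\fobs$.
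\end{prop}

\begin{proof}
Given two representations of $\fobs$, let $g=(1-\eps)\ftar-(1-\eps')\ftar'=\eps'\fcon'-\eps\fcon$. Let $k$ be the uniform density on the unit ball. The first expression gives $|k*g(x)|\le Ce^{-|x|^2/2\rho^2}$ for some $\rho<\tau$, and the second gives $|\sF(k*g)(\xi)|\le2e^{-\tau^2|\xi|^2/2}$. Hardy's theorem \cite{hardy,fv} says that only the zero function obeys both bounds. Since $\sF k\neq0$ almost everywhere, $g=0$, and integrating gives $\eps=\eps'$.

For the second claim we exchange mass between the components, as in Proposition 1 of \cite{vs}. Let $a\ne0$, $D=\phi_\tau(\cdot-a)-\phi_\tau$ and $b=\min\{\eps,1-\eps\}$. The pairs $(\phi_\tau,\phi_\tau+bD/\eps)$ and $(\phi_\tau+bD/(1-\eps),\phi_\tau)$ give the same $\fobs$.
\end{proof}

\subsection{Stability of Decontamination}

Hardy's theorem uses the entire tail of $g$, while a sample only shows that tail down to a noise floor of about $n^{-1/2}$. The following extremal problem measures what is lost. For $r>0$ let $\sU_r$ be the set of subharmonic functions $u$ on $\cn$ such that, for all real $x$ and $y$,
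\begin{equation}\label{eq:U}
u(x+iy)\le\frac{y^2}{2},\qquad u(x)\le-V(x),\qquad\text{where }V(x)=\min\Big\{\frac{x^2}{2r^2},1\Big\}.
\end{equation}
The first constraint comes from the smoothness of the contamination, and the second from the tail of the target, cut off at the noise floor. Define
\[
\theta(r)=-\sup_{u\in\sU_r}u(0)\in[0,1].
\]

\begin{lem}\label{lem:stable}
Let $0<\delta\le1$, and let $G$ be entire on $\cn^d$ with $|G(x+iy)|\le Be^{|y|^2/2}$ and $|G(x)|\le B\max\{e^{-|x|^2/2r^2},\delta\}$ for all $x,y\in\rn^d$. Then $|G|\le B\delta^{\theta(r)}$ on $\rn^d$.
\end{lem}

The first hypothesis holds for $G=\phi_1*\nu$ whenever the signed measure $\nu$ has total variation at most $B$. The next lemma shows that functions of this form attain the exponent in every dimension.

\begin{lem}\label{lem:sharp}
Let $0<r<1$. There is $C=C(r,d)$ such that for every large $L$ there is a real $q\in L^1(\rn^d)$, odd in $x_1$, with $\|q\|_1\le1$, for which $g=\phi_1*q$ satisfies
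\[
|g(x)|\le e^{-|x|^2/4L}\max\{e^{-|x|^2/2r^2},e^{-L}\},\qquad x_1g(x)\ge0,\qquad\int_{|x|\le1}x_1g(x)dx\ge L^{-C}e^{-\theta(r)L}.
\]
\end{lem}

The definition does not make it clear that $\theta$ is ever positive. We know no closed form for it, but we can describe it sharply at both ends.

\begin{thm}\label{thm:theta}
On $(0,1)$ the function $\theta$ is nonincreasing and strictly positive, and
\[
1-2r\le\theta(r)\le1-\frac{2r}{1+r^2}.
\]
As $r\uparrow1$,
\[
\log\frac1{\theta(r)}=(1+o(1))\,\frac{\pi^2}{2\sqrt{1-r^2}}.
\]
\end{thm}

Decontamination is therefore H\"older stable all the way up to the threshold, with an exponent that vanishes faster than any power of the distance to it.

\subsection{Other Noise Distributions}

It is natural to ask which property of Gaussian noise is responsible for recovery. For compactly supported targets and infinitely divisible noise there is a complete answer.

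\begin{prop}\label{prop:levy}
Let $K$ be an infinitely divisible pdf with Gaussian covariance $\Sigma$ and L\'evy measure $\Lambda$. Consider all pairs in which $\ftar$ has compact support and $\fcon=K*Q$ for a probability measure $Q$. If
\begin{equation}\label{eq:ubv}
\Sigma\ne0\qquad\text{or}\qquad\int_{|x|\le1}|x|\,\Lambda(dx)=\infty,
\end{equation}
then $\fobs$ determines $\eps$ and $\ftar$. Otherwise, for every $\eps\in(0,1)$ two different targets give the same $\fobs$.
\end{prop}

Condition \eqref{eq:ubv} says that the L\'evy process generated by $K$ has paths of unbounded variation. Outliers with Cauchy noise can thus be removed, and outliers with Laplace noise cannot.

\section{A Subtracted, Scaled and Projected Kernel Density Estimator}\label{sec:est}

The SPKDE subtracts a constant from a scaled kernel density estimate (KDE). We first subtract a Gaussian mixture, chosen so that what remains has the lightest possible tails. The scale factor is then read off from the remainder.

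Rescale the data so that $\tau=1$, and write $\phi=\phi_1$. Let $P_n$ be the empirical measure, $L=\frac12\log n$, and $k$ the uniform density on the ball of radius $1/L$ about $0$. Our pilot KDE is $\bar f=k*P_n$. Let $\mathcal Z$ be the set of points of $n^{-1}\mathbb Z^d$ within distance $L+1$ of the sample, and put
\[
\mathcal C_n=\Big\{\sum_{z\in\mathcal Z}a_z\phi(\cdot-z):a_z\ge0,\ \sum_z a_z\le1\Big\},\qquad
w_{m,t}(x)=\min\big\{\sqrt n,\ e^{|x-m|^2/2t^2}\big\}.
\]
For each center $m\in\{X_1,\dots,X_n\}$ and each trial scale $t\in\{1/L,2/L,\dots,\lceil L\rceil/L\}$, compute the weighted projection
\begin{equation}\label{eq:qp}
\min_{g\in\mathcal C_n}\big\|w_{m,t}\,(\bar f-k*g)\big\|_2 .
\end{equation}
After squaring, this is a convex quadratic program over a simplex, in polynomially many variables. Accept $(m,t)$ if the minimum is at most $\exp(L^{2/3})$. Let $(\widehat m,\widehat t\,)$ be an accepted pair with the smallest $t$, breaking ties by sample index, and let $\widehat g$ be its minimizer. If no pair is accepted, put $\widehat m=X_1$ and $\widehat g=0$.

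Let $\widehat e=\bar f-k*\widehat g$ and let $S$ be the ball of radius $L$ about $\widehat m$. We estimate $1-\eps$ and the mean $\mu$ of $\ftar$ by
\[
\widehat p=\max\Big\{\frac1n,\int_S\widehat e\Big\},\qquad
\widehat\mu=\widehat m+\frac1{\widehat p}\int_S(x-\widehat m)\,\widehat e(x)dx .
\]
For uniform statements, let $\sT(\rho,A)$ be the set of pdfs $f$ for which some $m\in\rn^d$ satisfies
\[
\int_{|x-m|\ge t}f(x)dx\le Ae^{-t^2/2\rho^2}\qquad\text{for all }t\ge0 .
\]
Every $f$ with $\rho(f)<\rho$ belongs to such a class. The next result assumes no smoothness of the target.

\begin{thm}\label{thm:pilot}
Fix $0<\rho<\tau$, $A\ge1$ and $\bar\eps<1$. Uniformly over $\ftar\in\sT(\rho,A)$, $\fcon\in\sG_\tau$ and $\eps\le\bar\eps$, for large $n$ and with probability at least $1-e^{-c\log^2n}$,
\[
\|\widehat g-\eps\fcon\|_2+|\widehat p-(1-\eps)|+|\widehat\mu-\mu|\le n^{-\theta(\rho/\tau)/2+o(1)}.
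\]
\end{thm}

\subsection{Minimax Decontamination}

Let $K_\sigma$ be the kernel whose Fourier transform is the indicator of $\{|\xi|\le1/\sigma\}$. Our density estimator is
\[
\widehat f=\max\{\widetilde f-\alpha,0\}\,\mathbf 1_S,\qquad\text{where }\widetilde f=\widehat p^{\,-1}K_\sigma*(P_n-\widehat g)
\]
and $\alpha\in\rn$ makes $\widehat f$ integrate to one. This last step is the transform of \cite{vs}, and it projects $\widetilde f$ in $L^2$ onto the pdfs supported in $S$. Let $\sT_s(\rho,A)$ consist of the members of $\sT(\rho,A)$ with Sobolev norm $\|f\|_{H^s}\le A$.

\begin{thm}\label{thm:minimax}
Fix $s>0$, $0<\rho<\tau$, $\bar\eps\in(0,1)$ and a sufficiently large $A$, and let $\theta=\theta(\rho/\tau)$. Let $R_n$ be the minimax value of $\mathbb E\|\check f-\ftar\|_2$ over estimators $\check f$, for $\ftar\in\sT_s(\rho,A)$, $\fcon\in\sG_\tau$ and $\eps\le\bar\eps$. For large $n$,
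\[
c\,n^{-s/(2s+d)}+n^{-\theta/2}(\log n)^{-C}\ \le\ R_n\ \le\ C\,n^{-s/(2s+d)}+n^{-\theta/2+o(1)} .
\]
The upper bound is attained by $\widehat f$ with $\sigma=n^{-1/(2s+d)}$. The minimax risk for the mean, with loss $\min\{1,|\check\mu-\mu|\}$, is $n^{-\theta/2+o(1)}$ and is attained by $\widehat\mu$. The lower bounds hold even when $\eps\in(0,1)$ is fixed and known. The upper bounds hold even when up to $\sqrt n$ observations are replaced by arbitrary points.
\end{thm}

The estimator uses $\tau$ and the bandwidth $\sigma$, but not $\eps$, $\rho$, $A$ or the location of the target. By Theorem \ref{thm:theta} it attains the clean rate, with no logarithmic loss, whenever $\rho/\tau<d/(4s+2d)$. This covers targets supported in an unknown ball of any fixed radius, for every $s$ and every $\tau>0$, since they lie in a class $\sT(\rho,A)$ for each $\rho>0$. For heavier tails the contamination dictates the rate. When $d=1$ and $s=2$, for example, Theorem \ref{thm:theta} places the change of regime between $\rho/\tau=0.100$ and $\rho/\tau=0.102$.

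\section{Conclusion}

Outliers that carry Gaussian noise can be removed from a nonparametric density estimate, in any unknown proportion, as long as the target has lighter tails than the noise. One dimension-free exponent governs the cost, and a projected KDE attains it. The results are asymptotic and we report no experiments. The factor $n^{o(1)}$ may be large at practical sample sizes, and the constants deteriorate as $\eps\to1$ or as the target becomes wide relative to $\tau$. A closed form for $\theta$, and rates for the other noise laws of Proposition \ref{prop:levy}, remain open.

\section*{Appendix}
\subsection*{Proofs}

We take $\tau=1$ and $r=\rho$, and write $\theta=\theta(r)$. Constants $c,C>0$ may change from line to line. We use the maximum principle only for subharmonic functions that are bounded above on a subdomain of a strip, so no condition at infinity is needed.

\begin{proof}[Proof of Lemma \ref{lem:stable}]
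We first show by reflection that
\begin{equation}\label{eq:refl}
u(x)\le-\theta\qquad\text{for all }u\in\sU_r,\ x\in\rn .
\end{equation}
By symmetry it suffices to treat a point $x_0>0$. Let $\tilde u(z)=\max\{u(z),u(x_0-\bar z)\}$ for $\re z\le x_0/2$, and $\tilde u=u$ elsewhere. This function is upper semicontinuous, and it is subharmonic off the line $\re z=x_0/2$. It equals $u$ on that line and is at least $u$ everywhere, so the sub-mean inequality holds on the line too. For real $x\le x_0/2$ we have $|x_0-x|\ge|x|$, so $\tilde u\in\sU_r$. Hence $u(x_0)\le\tilde u(0)\le-\theta$.

The case $\delta=1$ of the lemma is trivial, so let $\ell=\log(1/\delta)>0$. For a unit vector $v\in\rn^d$, the function $z\mapsto\ell^{-1}\log(|G(\sqrt\ell\,zv)|/B)$ is either identically $-\infty$ or in $\sU_r$. Now apply \eqref{eq:refl}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sharp}]
Choose $u\in\sU_r$ with $u(0)\ge-\theta-1/L$. Put $\eta=L^{-2}$ and $u_a(z)=\max_{|w|\le a}u(z+w)$, which is subharmonic.

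\emph{Step 1: a bound near the real line.} Let $W=\max\{\theta,V\}$. By \eqref{eq:refl}, $u\le-W$ on $\rn$. Since $W$ is Lipschitz with values in $[0,1]$, we have $|W(x)-W(t)|\le C|x-t|^{1/2}$. For real $t$, the function $\re\sqrt{-i(z-t)}$ is harmonic in the upper half plane and lies between $(|z-t|/2)^{1/2}$ and $|z-t|^{1/2}$. So for a large $C=C(r)$, the function $-W(t)+C\re\sqrt{-i(z-t)}$ dominates $u$ on both edges of the strip $0<\im z<1$, and hence inside it. The lower strip is treated in the same way. Therefore
\begin{equation}\label{eq:near}
Lu_{3\eta}(t)\le-LW(t)+C\qquad(t\in\rn).
\end{equation}

\emph{Step 2: an entire function.} We use H\"ormander's theorem \cite[Theorem 4.4.2]{horm}: if $\Phi$ is subharmonic on $\cn$ and $\int|\psi|^2e^{-\Phi}<\infty$, then $\bar\partial v=\psi$ has a solution with $\int|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|\psi|^2e^{-\Phi}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $|z|\le\eta/2$, supported in $|z|\le\eta$, with $|\bar\partial\chi|\le C/\eta$. Take $\psi=\bar\partial\chi$ and $\Phi=Lu_\eta+2\log|z|$. On the support of $\chi$ we have $u_\eta\ge u(0)$, so $\int|\psi|^2e^{-\Phi}\le C\eta^{-2}e^{\theta L}$. The solution $v$ is holomorphic near $0$, where $e^{-\Phi}$ is not integrable, so $v(0)=0$. Thus $F=\chi-v$ is entire, $F(0)=1$, and
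\[
\int|F|^2e^{-Lu_\eta}(1+|z|^2)^{-3}\le C\eta^{-2}e^{\theta L}.
\]
The sub-mean inequality on discs of radius $\eta$ gives $e^{-\theta L}|F(z)|^2\le CL^8(1+|z|)^6e^{Lu_{2\eta}(z)}$. By \eqref{eq:U} and \eqref{eq:near}, it follows that $|F|\le CL^4$ on $|z|\le\eta$, and that
\begin{equation}\label{eq:F}
e^{-\theta L}|F(z)|^2\le CL^8(1+|z|)^6\times
\begin{cases}e^{L(|\im z|+2\eta)^2/2},&z\in\cn,\\ e^{-LV(z)},&z\in\rn.\end{cases}
\end{equation}
Replace $F$ by the average of $F(\pm z)$ and $\overline{F(\pm\bar z)}$. This preserves these bounds and the value $F(0)=1$, and makes $F$ even and real on $\rn$. By Cauchy's estimate, $F\ge1/2$ on $[-L^{-7},L^{-7}]$ for large $L$.

\emph{Step 3: a Gaussian convolution.} For $z=x+iy\in\cn^d$ write $z\cdot z=\sum z_j^2$. With $b=1-1/L$, define
\[
g_0(z)=e^{-\theta L}\,z_1\,F\big(b\sqrt{z\cdot z/L}\big)^2\,e^{-z\cdot z/2L}.
\]
This is entire because $F$ is even. We have $2(\im\sqrt{z\cdot z})^2=|z\cdot z|-\re(z\cdot z)\le2|y|^2$. For large $L$, the exponent that \eqref{eq:F} gives for $|g_0(z)|$ is therefore at most
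\[
\frac{(b|y|+2L^{-3/2})^2}{2}+\frac{|y|^2-|x|^2}{2L}\le\frac{|y|^2}{2}-\frac{|z|^2}{3L}+C .
\]
For real points, $LV(b|x|/\sqrt L)\ge\min\{|x|^2/2r^2,L\}-2$. Absorbing the polynomial factors, we get
\[
|g_0(z)|\le L^Ce^{|y|^2/2-|z|^2/4L},\qquad|g_0(x)|\le L^Ce^{-|x|^2/4L}\max\{e^{-|x|^2/2r^2},e^{-L}\}.
\]
Let $q_0(x)=\int g_0(x+iy)\phi(y)dy$. It is real and odd in $x_1$, and $\|q_0\|_1\le L^C$. If $N,N'$ are independent standard Gaussian vectors, then $\phi*q_0(x)=\mathbb E\,g_0(x+N+iN')$, and the expectation converges absolutely. The law of $N+iN'$ is invariant under multiplication by $e^{it}$, so the mean value property gives $\phi*q_0=g_0$. Finally, $x_1g_0(x)\ge0$ everywhere, and $x_1g_0(x)\ge c\,x_1^2e^{-\theta L}$ for $|x|\le L^{-7}$. Dividing $q_0$ by a fixed power of $L$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:theta}]
The sets $\sU_r$ increase with $r$, so $\theta$ is nonincreasing.

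\emph{Step 1: the explicit bounds.} For $b>0$ let $S_b(z)=|\re\sqrt{b^2-z^2}|$. This function is continuous and nonnegative, vanishes on the real rays $|x|\ge b$, and is harmonic elsewhere. Hence it is subharmonic. From $2S_b^2=|b^2-z^2|+\re(b^2-z^2)$ we get $|y|\le S_b\le\sqrt{b^2+y^2}$.

Let $b=r\sqrt2$. Any $u\in\sU_r$ satisfies $u\le-1+\sqrt2S_b$ on the two rays and on the lines $|y|=\sqrt2$. The maximum principle gives $u(0)\le-1+2r$.

For the other bound let $a^2=2/(1+r^2)$, $b=ra$ and $u=-1+aS_b$. Since $a^2+b^2=2$, we have $aS_b\le(a^2+S_b^2)/2\le1+y^2/2$. For real $|x|\le b$,
\[
aS_b(x)\le\frac{r^2a^2}{2}+\frac{b^2-x^2}{2r^2}=1-\frac{x^2}{2r^2},
\]
and $u=-1$ on the rest of $\rn$. So $u\in\sU_r$, and $u(0)=-1+2r/(1+r^2)$.

In the remaining steps, fix $\gamma>1$ and let $\kappa=(r^{-2}-1)^{1/2}$ tend to $0$. Constants may depend on $\gamma$. We write $\zeta=s+i\omega$.

\emph{Step 2: a lower bound for $\theta$ near $1$.} We compose $u$ with a suitable entire function and integrate against harmonic measure. Put $T=\gamma\pi^2/(4\kappa)$ and, with $\phi$ one-dimensional,
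\[
\psi(s)=\cos\Big(\frac{\pi s}{2T}\Big)\mathbf 1_{\{|s|\le T\}},\qquad H(\zeta)=\int\psi(t)\phi(\zeta-t)dt,\qquad\widetilde H(s)=\re H(s+i\pi/2).
\]
The function $H$ is entire, even and real on $\rn$. Since $\psi(s)\le e^{T-|s|}$, we have $|H(\zeta)|\le Ce^{T-|s|}$ for $|\omega|\le\pi/2$. Hence, with $a=ce^{-T}$, the function $Z(\zeta)=aH(\zeta)\sinh\zeta$ satisfies $|Z|\le1\le r\sqrt2$ on this strip. For $u\in\sU_r$, the subharmonic function $v=u\circ Z$ is bounded above on the strip and has $v(0)=u(0)$. Moreover,
\[
v(s)\le-\frac{a^2}{2r^2}H(s)^2\sinh^2s,\qquad v(s\pm i\pi/2)\le\frac{a^2}2\widetilde H(s)^2\cosh^2s .
\]

Remove from the open strip the real rays on which $|\sinh s|\ge1$. The map $\sinh$ takes what is left conformally onto $\cn\setminus\{t:t^4\in[1,\infty)\}$. The rays go to the two real slits, and the edges of the strip go to the two imaginary slits. Under harmonic measure at $0$, the four slits are equally likely. The map $t\mapsto\sqrt{1-t^4}$ sends this measure to the harmonic measure of the right half plane at $1$, which is the Cauchy law. So $|t|$ has density $4/(\pi t\sqrt{t^4-1})$ on $(1,\infty)$. Substituting $|t|^2=\cosh2\sigma$, the maximum principle yields
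\begin{equation}\label{eq:hm}
u(0)\le\frac{a^2}{\pi}\int_0^\infty\Big[\widetilde H(s_1(\sigma))^2-(1+\kappa^2)H(s_2(\sigma))^2\Big]d\sigma,
\end{equation}
where $s_1,s_2\ge0$ are defined by $\cosh^2s_1=\sinh^2s_2=\cosh2\sigma$. Both equal $\sigma+\frac12\log2+O(e^{-2\sigma})$, uniformly in $\sigma\ge0$.

On $\rn$, the functions $H$ and $\widetilde H$ are convolutions of $\psi$ with fixed even kernels of integral one and Gaussian decay. The Fourier transforms of these kernels are $e^{-\xi^2/2}$ and $\cosh(\pi\xi/2)e^{-\xi^2/2}$. Since $|\psi'(s)|\le C|s|/T^2$, both functions are uniformly bounded, equal $1+O(T^{-2})$ at $0$, and have derivatives $O((1+|s|)/T^2)$. Replacing $s_1$ and $s_2$ by $s=\sigma+\frac12\log2$ therefore changes the integral in \eqref{eq:hm} by $O(T^{-2})$. So does extending the range of $s$ down to $0$, because $\kappa^2=O(T^{-2})$. Thus
\[
u(0)\le\frac{a^2}{2\pi}\Big[\int_\rn(\widetilde H^2-H^2)-\kappa^2\int_\rn H^2+O(T^{-2})\Big].
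\]
We have $|\sinh x|\le|x|e^{x^2/6}$ and $\pi^2/12<1$, so $\sinh^2(\pi\xi/2)e^{-\xi^2}\le\pi^2\xi^2/4$. Also $e^{-\xi^2}\ge1-\xi^2$. Plancherel's theorem gives
\[
\int(\widetilde H^2-H^2)\le\frac{\pi^2}4\int\psi'^2=\frac{\pi^4}{16T},\qquad\int H^2\ge\int\psi^2-\int\psi'^2=T-O(1/T).
\]
As $\kappa^2T=\gamma^2\pi^4/(16T)$, we conclude that $\theta\ge ce^{-2T}/T$ for $r$ near $1$. By monotonicity, $\theta>0$ on all of $(0,1)$. We also obtain $\limsup_{r\uparrow1}\kappa\log(1/\theta)\le\gamma\pi^2/2$.

\emph{Step 3: an upper bound for $\theta$ near $1$.} We construct a member of $\sU_r$. Now put
\[
\lambda=\frac{2\gamma\kappa}\pi,\qquad T=\frac{\pi}{2\gamma\lambda}=\frac{\pi^2}{4\gamma^2\kappa},\qquad R^2=\frac8{(\gamma-1)\kappa^2},\qquad a=Re^{-T},\qquad J(\zeta)=\kappa\tan(\lambda\zeta).
\]
Then $\frac\pi2J'=\gamma(\kappa^2+J^2)$. On the rectangle $0\le s\le T$, $0\le\omega\le\pi/2$, we have $J=O(\kappa)$, $J'=O(\kappa^2)$ and $J''=O(\kappa^3)$. We also have $\re J\ge0$ there and, for small $\kappa$, $\re J'>0$. For $z=x+iy=ae^\zeta$ in the corresponding quarter annulus, define the harmonic function
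\[
h(z)=-\tfrac12\re\big[z^2(1+\kappa^2+iJ(\zeta))\big].
\]
It equals $-x^2/2r^2$ on the real axis, and $|h|\le|z|^2$. Its angular derivative is
\[
\partial_\omega h=(1+\kappa^2)\im z^2+\re\big[z^2(J+J'/2)\big],
\]
which is positive at $\omega=0$ and negative at $\omega=\pi/2$. The inward normal derivative is thus positive on both axes. Consequently the extension of $h$ that is even in $x$ and in $y$ is subharmonic on $a<|z|<R$.

We next compare $h$ with $y^2/2$ in the first quadrant. Write $j=J(s)$ and $j'=J'(s)$, so that $J(\zeta)=j+i\omega j'+O(\kappa^3)$. Then
\[
y^2-2h=(x-jy)^2+(\omega j'-\kappa^2-j^2)y^2+(\kappa^2-\omega j')x^2+O(\kappa^3|z|^2).
\]
If $x\ge\sqrt\kappa|z|$, the first term is at least $\kappa|z|^2/2$ and the others are $O(\kappa^2|z|^2)$. If $x<\sqrt\kappa|z|$, then $\omega=\pi/2+O(\sqrt\kappa)$. In that case the second term is at least $((\gamma-1)\kappa^2-O(\kappa^{5/2}))|z|^2$ and the third is $O(\kappa^3|z|^2)$. In both cases, for small $\kappa$,
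\begin{equation}\label{eq:margin}
h(z)\le\frac{y^2}2-\frac{(\gamma-1)\kappa^2}4|z|^2 .
\end{equation}

It remains to extend $h$ across the two circles. Let $h_1=h+9a^2\log(|z|/R)\le h$ and $b=a^2/2-9a^2T$. By \eqref{eq:margin}, $h_1<b$ on $|z|=a$. On $|z|=ea$ we have $h_1\ge(9-e^2)a^2-9a^2T>b$. Define $u_1=b$ on $|z|\le a$, $u_1=\max\{b,h_1\}$ on $a\le|z|\le ea$, and $u_1=h_1$ on $ea\le|z|\le R$. Then $u_1$ is subharmonic in $|z|<R$. Since $T$ is large, $u_1\le y^2/2$, and $u_1(x)\le-x^2/2r^2$ for real $x$. By \eqref{eq:margin}, $u_1\le y^2/2-2$ on $|z|=R$. Hence the function equal to $\max\{u_1,y^2/2-1\}$ in $|z|<R$ and to $y^2/2-1$ elsewhere belongs to $\sU_r$. Its value at $0$ is at least $b$, so $\theta\le9TR^2e^{-2T}$. This gives $\liminf_{r\uparrow1}\kappa\log(1/\theta)\ge\pi^2/(2\gamma^2)$.

Letting $\gamma\downarrow1$ in Steps 2 and 3, and using $\kappa\sim\sqrt{1-r^2}$, completes the proof.
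\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:levy}]
We use two classical facts \cite[Chapters III and IV]{koosis}.
\begin{itemize}
\item[(i)] An entire function $F\not\equiv0$ of exponential type that is bounded on $\rn$ has $\int\log|F(t)|(1+t^2)^{-1}dt>-\infty$.
\item[(ii)] If $M\ge0$ is nondecreasing and $\int_1^\infty M(t)t^{-2}dt<\infty$, then some nonzero compactly supported integrable function on $\rn$ has Fourier transform $O(e^{-M(|t|)})$.
\end{itemize}

Suppose \eqref{eq:ubv} holds. Given two representations, $h=(1-\eps)\ftar-(1-\eps')\ftar'$ has compact support and $|\sF h|\le2e^{-\psi}$, where $\psi(\xi)=\frac12\xi^T\Sigma\xi+\int(1-\cos\xi\cdot x)\Lambda(dx)$. Since $\int(1-\cos at)(1+t^2)^{-1}dt=\pi(1-e^{-|a|})$, the integral $\int\psi(tv)(1+t^2)^{-1}dt$ is finite exactly when $\Sigma v=0$ and $\int\min\{1,|v\cdot x|\}\Lambda(dx)<\infty$. Such $v$ form a linear subspace, which is proper by \eqref{eq:ubv}. For every other $v$, fact (i) gives $\sF h(tv)\equiv0$. By continuity $h=0$, and integrating gives $\eps=\eps'$.

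Suppose \eqref{eq:ubv} fails. Then $K=K_1*K_2$, where $K_2$ is a translated compound Poisson law and $\sF K_1=e^{-\Psi}$ with $\Psi(\xi)=\int_{|x|\le1}(1-e^{-i\xi\cdot x})\Lambda(dx)$. The law $K_2$ has a convolution inverse among finite signed measures. All derivatives of $\Psi$ of positive order are bounded, and
\[
\re\Psi(\xi)\le\sum_jM(|\xi_j|),\qquad\text{where }M(t)=\int_{|x|\le1}\min\{2,t^2|x|^2\}\Lambda(dx).
\]
By Fubini's theorem, $M(t)+\sqrt t$ satisfies the hypothesis of (ii). Take a tensor product of the resulting functions, pass to a nonzero real or imaginary part, and subtract a translate. This gives a real compactly supported $h_0\ne0$ with $\int h_0=0$ and $|e^\Psi\sF h_0|\le Ce^{-|\xi|^{1/2}}$.

Let $h$ be the $(d+1)$-fold convolution of $h_0$ with itself. The derivatives of $e^\Psi\sF h$ up to order $d$ are $O(e^{-|\xi|^{1/2}})$. So $e^\Psi\sF h$ lies in $H^d$ and is the Fourier transform of an integrable function. Hence $h=K*q$ for a real $q\in L^1$ with $\int q=0$. Rescale so that $\|h\|_1\le\|q\|_1<\min\{\eps,1-\eps\}$. Choose a compactly supported $\ftar$ with $(1-\eps)\ftar\ge|h|$, and a density $Q$ with $\eps Q\ge|q|$. Adding $h$ to $(1-\eps)\ftar$ and subtracting $q$ from $\eps Q$ changes the target but not $\fobs$.
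\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pilot}]
Write $a\lessapprox b$ if $a\le n^{o(1)}b$, with a deterministic $o(1)$ depending only on $d,r,A,\bar\eps$. Let $m$ be a center for $\ftar$ as in the definition of $\sT(r,A)$. Let $p=1-\eps$ and $w_a=w_{a,r}$, and fix $R_0>0$ with $Ae^{-R_0^2/2r^2}\le1/2$. The function $\log w_0$ is Lipschitz with constant $\sqrt{2L}/r$, so
\begin{equation}\label{eq:shift}
w_a(x)\le w_{a'}(x')\exp\big(C\sqrt L\,(|a-a'|+|x-x'|)\big).
\end{equation}

\emph{Step 1: a good event.} With probability at least $1-e^{-cL^2}$ the following hold:
\begin{itemize}
\item[(a)] $\|\bar f-k*\fobs\|_2\le L^C/\sqrt n$;
\item[(b)] some $g^*\in\mathcal C_n$ has $\|g^*-\eps\fcon\|_2\le L^C/\sqrt n$;
\item[(c)] some observation $X_{i_0}$ lies within $R_0$ of $m$.
\end{itemize}
To see this, consider an average of $n$ iid Hilbert space valued variables of norm at most $B$. By the bounded differences inequality, it is within $B(1+\sqrt2L)/\sqrt n$ of its mean with probability at least $1-e^{-L^2}$. Since $\|k\|_2\le CL^{d/2}$, this gives (a). For (b), write each outlier as $X_i=Z_i+N_i$ with $Z_i\sim Q$ and $N_i$ standard Gaussian. Apply the same bound to $\mathbf 1_{\{i\text{ is an outlier}\}}\phi(\cdot-Z_i)$, whose mean is $\eps\fcon$. Outside an event of probability $Cne^{-L^2/4}$, all $|N_i|\le L$. Rounding each $Z_i$ to $n^{-1}\mathbb Z^d$ then gives a point of $\mathcal Z$ and changes the average by $O(1/n)$. For (c), each observation has probability at least $p/2$ of lying within $R_0$ of $m$. The rest of the proof uses only (a), (b) and (c).

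\emph{Step 2: the residuals.} Let $e_0=\bar f-k*(\eps\fcon)$. By (a), $e_0$ is within $L^C/\sqrt n$ of $p\,k*\ftar$ in $L^2$. Put $E(x)=\exp(-(|x-m|-1)_+^2/2r^2)$. The tail bound gives $k*\ftar\le CL^dE$. By \eqref{eq:shift}, $w_m\,(k*\ftar)\le e^{C\sqrt L}\min\{1,\sqrt nE\}$. Since $w_m\le\sqrt n$, it follows that $\|w_me_0\|_2\le e^{C\sqrt L}$.

Let $t_0$ be the smallest trial scale that is at least $r$. By (b), (c) and \eqref{eq:shift}, the minimum \eqref{eq:qp} at $(X_{i_0},t_0)$ is at most $e^{C\sqrt L}$, so this pair is accepted for large $n$. Hence $\widehat t\le t_0\le r+1/L$, and
\[
\log w_{\widehat m,\widehat t}\ge(r/t_0)^2\log w_{\widehat m}\ge\log w_{\widehat m}-C .
\]
We have shown that
\begin{equation}\label{eq:res}
\|w_me_0\|_2\lessapprox1,\qquad\|w_{\widehat m}\widehat e\|_2\lessapprox1 .
\end{equation}
Let $g=\eps\fcon-\widehat g$ and $G=k*k*g=k*\widehat e-k*e_0$. The function $G$ is the convolution of $\phi$ with a signed measure of total variation at most $2$. So it is entire, with $|G(x+iy)|\le2e^{|y|^2/2}$. By \eqref{eq:shift}, \eqref{eq:res} and Cauchy--Schwarz, we have pointwise on $\rn^d$
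\begin{equation}\label{eq:pt}
|k*e_0|\lessapprox1/w_m,\qquad|k*\widehat e|\lessapprox1/w_{\widehat m}.
\end{equation}

\emph{Step 3: the selected center is close to $m$.} Let $\ell=\min\{L,|\widehat m-m|^2/4\}$. Since $r<1$ and $|x-m|^2+|x-\widehat m|^2\ge|\widehat m-m|^2/2$, we have
\begin{equation}\label{eq:window}
e^{-|x-m|^2/2}/w_{\widehat m}(x)\le e^{-\ell}.
\end{equation}
Consider $G_1(z)=G(m+z/\sqrt2)e^{-z\cdot z/4}$. It satisfies $|G_1(x+iy)|\le2e^{|y|^2/2}$. By \eqref{eq:pt} and \eqref{eq:window},
\[
|G_1(x)|\lessapprox\max\{e^{-|x|^2/2r_1^2},e^{-\ell}\},\qquad\text{where }r_1^2=\frac2{1+r^{-2}}<1 .
\]
Lemma \ref{lem:stable} gives $|G|\lessapprox e^{-\theta(r_1)\ell}$ on the ball $|x-m|\le R_0+1$. On that ball $|k*\widehat e|\lessapprox e^{-\ell}$, again by \eqref{eq:pt} and \eqref{eq:window}. So $|k*e_0|\lessapprox e^{-\theta(r_1)\ell}$ there. But the integral of $k*e_0$ over the ball is at least $p/2-o(1)$. As $\theta(r_1)>0$ by Theorem \ref{thm:theta}, we must have $\ell=o(L)$. Thus $|\widehat m-m|=o(\sqrt L)$.

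\emph{Step 4: the rate.} Now \eqref{eq:shift} gives $w_m\lessapprox w_{\widehat m}$, so $|G|\lessapprox1/w_m$. Lemma \ref{lem:stable}, applied to $G(m+\cdot)$ with $\delta=n^{-1/2}$, gives $\|G\|_\infty\lessapprox n^{-\theta/2}$. We also have $\|w_m(\widehat e-e_0)\|_2\lessapprox1$, and $w_m=\sqrt n$ where $|x-m|\ge\sqrt{2L}$. So the $L^2$ norm of $G$ on $|x-m|\ge\sqrt{2L}+1$ is $\lessapprox n^{-1/2}$. Together these bounds give $\|G\|_2\lessapprox n^{-\theta/2}$. Since $\sF k\ge\cos1>1/2$ on $|\xi|\le L$ and $|\sF g|\le2e^{-|\xi|^2/2}$,
\[
\|g\|_2\le4\|G\|_2+Ce^{-L^2/4}\lessapprox n^{-\theta/2}.
\]
Consequently $\|\widehat e-p\,k*\ftar\|_2\lessapprox n^{-\theta/2}$. The pdf $k*\ftar$ has mean $\mu$. By Step 3, its mass outside $S$ and its first absolute moment about $\widehat m$ outside $S$ are $O(e^{-cL^2})$. Cauchy--Schwarz on $S$ now gives the bounds for $\widehat p$ and $\widehat\mu$.
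\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} The bound for the mean follows from Theorem \ref{thm:pilot}. For the density, with $p=1-\eps$,
\[
\widehat p\,(\widetilde f-\ftar)=K_\sigma*(P_n-\fobs)+p(K_\sigma*\ftar-\ftar)+K_\sigma*(\eps\fcon-\widehat g)+(p-\widehat p)\ftar .
\]
The first term has expected $L^2$ norm at most $\|K_\sigma\|_2/\sqrt n\le C(n\sigma^d)^{-1/2}$. The second has norm at most $C\sigma^s$. On the good event of the previous proof, the last two have norm $\lessapprox n^{-\theta/2}$, and $\widehat p\ge p/2$.

On $S$ we have $\widetilde f-\widehat f\le\alpha$, with equality where $\widehat f>0$. So $\langle f-\widehat f,\widetilde f-\widehat f\rangle\le0$ for every square integrable pdf $f$ supported in $S$, as in Lemma 2 of \cite{vs}. It follows that $\|\widehat f-f\|_2\le\|\widetilde f-f\|_2$ for all such $f$.

On the good event, take $f=\ftar\mathbf 1_S/\int_S\ftar$. The $L^1$ norm of $\ftar$ outside $S$ is $O(e^{-cL^2})$, and $H^s$ embeds in $L^{2+c}$ for some $c>0$. By interpolation, $\|f-\ftar\|_2=O(1/n)$. Off the good event, taking $f$ uniform on $S$ shows that $\|\widehat f\|_2\le n^C$, so this event contributes at most $n^Ce^{-cL^2}$ to the risk. This proves the upper bound.

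Now suppose that up to $\sqrt n$ observations are replaced. Then $\bar f$ moves by at most $2\|k\|_2/\sqrt n$, so (a) persists. Dropping the replaced outliers from $g^*$ moves it by at most $1/\sqrt n$, so (b) persists. More than $\sqrt n$ of the original observations lie within $R_0$ of $m$ with probability at least $1-e^{-cn}$, so (c) persists. Finally, $K_\sigma*P_n$ moves by at most $2\|K_\sigma\|_2/\sqrt n$. The bounds are therefore unchanged.

\emph{Lower bounds.} Fix $\eps\in(0,1)$, and let $f_0$ be the pdf proportional to $(1+|x|^2)^{-d}e^{-|x|^2/2r^2}$. Take $A$ so large that $\sT_s(r,A)$ contains every pdf $f\le2f_0$ with $\|f-f_0\|_{H^s}\le1$. For clean data, the standard construction with small bumps added to $f_0$ on the unit cube gives the lower bound $cn^{-s/(2s+d)}$ \cite[Chapter 2]{tsyb}. It applies here as well, because a sample with known $\eps$ and $\fcon$ can be simulated from a clean one.

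For the other term we use two hypotheses. Take $q$ and $g$ from Lemma \ref{lem:sharp} with $L=\frac12\log n$, and multiply both by $L^{-C_1}$, where $C_1$ is a large constant. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le r\sqrt{2L}$ and to $0$ for $|x|\ge r\sqrt{2L}+L^{-1/2}$, with derivatives of each order bounded by a power of $L$. Put $h=\chi g$. By oddness, $\int h=\int q=0$.

On the support of $\chi$ we have $e^{-L}\le Ce^{-|x|^2/2r^2}$. Also, each derivative of $g=\phi*q$ has $L^2$ norm $O(\|q\|_1)$. So for $C_1$ and $n$ large,
\[
|h|\le(1-\eps)f_0,\qquad\|h\|_{H^s}\le1-\eps,\qquad\|q\|_1\le\eps/2,\qquad|g-h|\le L^{-C_1}n^{-1/2}e^{-|x|^2/4L}.
\]
Define a second target and two mixing densities by
\[
f_1=f_0+\frac h{1-\eps},\qquad\eps Q_0=|q|+(\eps-\|q\|_1)\,\phi_{\sqrt{2L-1}},\qquad\eps Q_1=\eps Q_0-q .
\]
Then $f_0,f_1\in\sT_s(r,A)$, and $Q_0,Q_1$ are pdfs. The wide Gaussian component, a device used for normal mixtures in \cite{kim}, keeps the observed density from being small. The observed densities $p_j=(1-\eps)f_j+\eps\,\phi*Q_j$ satisfy
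\[
p_1-p_0=h-g,\qquad p_0\ge cL^{-d/2}e^{-|x|^2/4L}.
\]
Hence $\int(p_1-p_0)^2/p_0\le CL^{d-2C_1}/n\le1/n$. The $\chi^2$ divergence between the laws of the two samples is then at most $e-1$, so their total variation distance is at most $\frac12\sqrt{e-1}<\frac23$.

On the other hand, $x_1h\ge0$ and $\int_{|x|\le1}x_1h\ge L^{-C}n^{-\theta/2}$. So $\|f_1-f_0\|_2$ and the distance between the means of $f_1$ and $f_0$ are both at least $L^{-C}n^{-\theta/2}$. Le Cam's two point bound \cite[Chapter 2]{tsyb} finishes the proof.
\end{proof}

\end{document}
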